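# Almost Everywhere Differentiability of Vector Mappings from Unbounded Approximations and Direction-Dependent Multipliers

Claude

*Autonomous unpublished manuscript*

Let $h:\mathbb R^n\to\mathbb R^m$ be an arbitrary mapping. We prove that, at almost every point, either $h$ is Fréchet differentiable or there is a vector $a\ne0$ with the following property: for every first-order approximation $A$ of $h$ at that point, the closed convex hull of $Au$ contains a line parallel to $a$ for a residual set of directions $u$. The same alternative, with rays in place of lines, governs second-order expansions at points of Fréchet differentiability. We also characterize the convex sets which force differentiability at almost every point where they are approximations. The proofs rest on a pointwise, one-sided counterpart of Korn's inequality for measurable mappings. It holds in every order, with multipliers depending on both the point and the direction, provided that the multipliers at a point do not annihilate a fixed nonzero vector in almost every direction.

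## 1. Introduction

Approximations were introduced as generalized derivatives by Jourani and Thibault [9] and extended to the second order by Allali and Amahroq [1]. Khanh and Tuan [11] used them for the vector problem

$$\text{(P)}\qquad \min f(x),\ \text{ s.t. } g(x)\in-K,$$

where the objective space is ordered by a cone $C$. Their approximations may be unbounded, which admits discontinuous data, and their multipliers may depend on the direction.

It is natural to ask how far this framework reaches beyond differentiable mappings. For bounded approximations, Stepanov's theorem [17] gives the answer: a mapping $h:\mathbb R^n\to\mathbb R^m$ is differentiable at almost every point where it has one. At the other extreme, the set of all matrices approximates every mapping and carries no information. The aim of this paper is to locate the boundary between these two situations in finite dimensions.

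Let $U_A(a)$ be the set of unit directions $u$ for which $a$ is not a recession direction of the closed convex hull of $Au$. We prove the following, with no continuity or measurability assumption on $h$.

- The mapping $h$ is Fréchet differentiable at almost every point where it has an approximation $A$ such that no $U_A(a)$, $a\neq0$, is meagre. The approximation may vary arbitrarily with the point (Theorem 4.1).
- A fixed convex set $A$ forces differentiability at almost every point where it is an approximation if and only if no $U_A(a)$, $a\ne0$, has measure zero (Theorem 4.3).
- For varying approximations, category cannot be replaced by measure (Theorem 4.3 and Example 4.4).

The same statements hold for second-order approximations whose first component is the Fréchet derivative.

The main step is Theorem 3.1. It derives approximate differentiability of order $k$ of a measurable mapping from one-sided bounds on its $k$th differences, tested against multipliers which depend on the point and the direction and satisfy a necessary nondegeneracy condition. In particular, a measurable vector field has an approximate gradient at almost every point where it has an approximate symmetric gradient.

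The closest earlier results are of three kinds.

- One-sided conditions on scalar functions are the subject of the Denjoy–Young–Saks theory [15, Chapter IX]; see also [4] for monotone functions of several variables. Two-sided bounds on higher differences in one variable were treated by Marcinkiewicz and Zygmund [12].
- Mignot's theorem on monotone operators [13] corresponds to the multiplier $\lambda(u)=u$. Its proof uses Minty's parametrization, which is not available for general multipliers.
- Approximate differentiability is known for functions of bounded deformation [2, 8], for analogous spaces defined by elliptic operators [7], and for a class of generalized special functions of bounded deformation [3]. These results need information of integral type on an open set, for an operator with constant coefficients.

Our hypotheses are only pointwise and one-sided, and the coefficients have no regularity. The proof borrows the idea of a Lipschitz stopping scale from David and Semmes [6], and uses a smoothing by diffeomorphisms in the manner of de Rham.

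We use the following notation. $B(x,s)$ is an open ball, $B_s=B(0,s)$, and $S$ is the unit sphere of $\mathbb R^n$, with normalized measure $\sigma$. Functions on $S$ are extended to be homogeneous of degree zero. $|E|$ is Lebesgue outer measure. Inequalities between vectors and negative parts $b_-$ are taken componentwise. $\mathcal P_d$ is the space of polynomial mappings $\mathbb R^n\to\mathbb R^m$ of degree less than $d$, and $C^{k-1,1}$ is the class of mappings with Lipschitz derivatives of order $k-1$. The letter $c$ denotes positive constants which may change from line to line.

Section 2 contains definitions and lemmas. Approximate differentiability is treated in Section 3 and ordinary differentiability in Section 4. Section 5 returns to problem (P).

## 2. Preliminaries

**Definition 2.1** [9, 1]. Let $h:\mathbb R^n\to\mathbb R^m$ and $x\in\mathbb R^n$.

(i) A nonempty set $A$ of linear mappings is an *approximation of order 1* of $h$ at $x$ if
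$$h(x+v)-h(x)\in Av+o(|v|).$$

(ii) A nonempty set $A$ of bilinear mappings is an *approximation of order 2* of $h$ at $x$ if $h$ is Fréchet differentiable at $x$ and
$$h(x+v)-h(x)-h'(x)v\in A(v,v)+o(|v|^2).$$

In (ii), the pair $(h'(x),A)$ is a second-order approximation of the kind used in [11, Section 4.1]. We write $P[v]$ for $Pv$ or $P(v,v)$, according to the order, and $A[v]=\{P[v]\mid P\in A\}$.

We call $h$ *differentiable of order $k$* at $x$ if $h(y)-p(y)=o(|y-x|^k)$ for some $p\in\mathcal P_{k+1}$ with $p(x)=h(x)$. If this holds as $y\to x$ in a measurable set of density one at $x$, then $h$ is *approximately differentiable of order $k$* there. By Rademacher's theorem, mappings in $C^{k-1,1}$ are differentiable of order $k$ almost everywhere.

Fix $k\ge1$ and $j_0\in\{0,\dots,k\}$, and put
$$\Delta_vh(x)=\sum_{j=0}^k b_j\,h(x+(j-j_0)v),\qquad b_j=(-1)^{k-j}\binom kj .$$
The points $x+(j-j_0)v$ are the *nodes* of $(x,v)$. When approximations are discussed, $k\in\{1,2\}$ and $j_0=k-1$. Then $\Delta_vh(x)$ is $h(x+v)-h(x)$ or $h(x+v)-2h(x)+h(x-v)$.

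**Definition 2.2.** For $a\in\mathbb R^m$, $U_A(a)$ is the set of $u\in S$ such that $a$ is not a recession direction of $\operatorname{cl}\operatorname{co}A[u]$.

For $k=1$ we have $U_A(-a)=-U_A(a)$. By separation, $u\in U_A(a)$ exactly when some $\lambda$ with $\langle\lambda,a\rangle<0$ is bounded below on $A[u]$. Thus $U_A(a)=\bigcup_{l\in\mathbb N}U_A^l(a)$, where $U_A^l(a)$ is the projection to $S$ of the compact set
$$\{(u,\lambda)\mid u\in S,\ |\lambda|\le1,\ \langle\lambda,a\rangle\le-1/l,\ \langle\lambda,P[u]\rangle\ge-l\ \ \forall P\in A\}.$$
Taking the element of least norm gives a Borel selection $\lambda(u)$ on $U_A^l(a)$. If $A$ is an approximation of order $k$ of $h$ at $x$, then for all small $t>0$ and all $u\in U_A^l(a)$,
$$\langle\lambda(u),a\rangle\le-1/l,\qquad\langle\lambda(u),\Delta_{tu}h(x)\rangle\ge-(2l+1)t^k. \tag{1}$$

**Definition 2.3.** A *multiplier field* is a bounded measurable mapping $\Lambda$ from $S$ to the $N\times m$ matrices, for some $N$. It is *total* if $a=0$ is the only vector with $\Lambda(u)a=0$ for almost every $u$.

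The rows of $\Lambda(u)$ are the multipliers for the direction $u$. If $n\geq2$, a total field may have just one row, however large $m$ is.

**Proposition 2.4** [16, Chapter VI].

*(i) There is $\gamma=\gamma(n)\in(0,1)$ such that, for every positive 1-Lipschitz function $d$ on $\mathbb R^n$, some smooth function $r$ satisfies*
$$\gamma d\le r\le d,\qquad|\nabla r|\le\tfrac12,\qquad|D^lr|\le c(n,l)\,r^{1-l}\quad(l\ge1).$$

*(ii) Let $G$ be bounded, and let $p^x\in\mathcal P_k$, $x\in G$, satisfy $|D^l(p^x-p^{x'})(x)|\le c|x-x'|^{k-l}$ for $l<k$ and $x,x'\in G$. Then some $H\in C^{k-1,1}$ satisfies $H(x)=p^x(x)$ on $G$.*

For (i), take a small multiple of the regularized distance to the epigraph of $d$ and restrict it to $\mathbb R^n\times\{0\}$. Part (ii) is Whitney's extension theorem.

We also use a standard estimate for polynomials. If $p\in\mathcal P_k$ and $|p|\le t$ on a subset of $B(x,s)$ of measure at least $\beta s^n$, then
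$$|D^lp|\le c(n,m,k,\beta)\,t\,s^{-l}\quad\text{on }B(x,2s). \tag{2}$$

A pair $(x,s)$ is *$(M,\theta)$-good* for a measurable $h$ if some $p\in\mathcal P_k$ satisfies
$$\big|\{y\in B(x,2s)\mid |h(y)-p(y)|\ge Ms^k\}\big|<\theta s^n. \tag{3}$$
Condition (3) is open in $(x,s,p)$. Put $\theta_0=|B_1|/4$. For $M\in\mathbb N$, let $G_M$ be the Borel set of points $x$ such that $(x,2^{-j})$ is $(M,\theta_0)$-good for all $j\ge M$.

**Lemma 2.5.** *Up to a null set, $G_M$ is a countable union of measurable sets on each of which $h$ agrees with a mapping in $C^{k-1,1}$.*

*Proof.* Let $x\in G_M$, and let $p_j$ satisfy (3) for $s=2^{-j}$. On at least half of $B(x,2^{-j})$, both $p_j$ and $p_{j+1}$ are within $M2^{-jk}$ of $h$. By (2), the $p_j$ converge to some $p^x\in\mathcal P_k$, and
$$|D^l(p_j-p^x)|\le cM2^{-j(k-l)}\quad\text{on }B(x,2^{1-j}),\quad l<k.$$
If $h$ is approximately continuous at $x$, then $p^x(x)=h(x)$.

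Now let $x'\in G_M$ and $2^{-j-1}<|x-x'|\le2^{-j}$, with $j\ge M$. The polynomials of level $j$ for $x$ and for $x'$ are again both within $M2^{-jk}$ of $h$ on half of $B(x,2^{-j})$. Hence $|D^l(p^x-p^{x'})(x)|\le cM|x-x'|^{k-l}$. Apply Proposition 2.4(ii) to pieces of $G_M$ of diameter at most $2^{-M}$. □

In the next two lemmas, $\Lambda$ is total and $\|\Lambda(u)\|\le1$. A *solution* on a ball is a bounded measurable mapping $w$ with $\Lambda(v)\Delta_vw(x)\ge0$ for almost every $(x,v)$ whose nodes lie in the ball. With $\mathbf 1=(1,\dots,1)$, put
$$\mathcal Tw=\int_S\langle\mathbf 1,\Lambda(u)\partial_u^kw\rangle\,d\sigma(u),\qquad \mathcal Qw=\Big(\int_S|\Lambda(u)\partial_u^kw|^2d\sigma(u)\Big)^{1/2}.$$
The operator $\mathcal T$ is linear with constant coefficients, so it acts on distributions. We apply $\mathcal Q$ only to smooth mappings.

**Lemma 2.6.** *(i) Every solution $w$ satisfies $\mathcal Tw\ge0$.*

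*(ii) If, moreover, $\mathcal Tw=0$ on a ball, then $w$ agrees almost everywhere on that ball with some $p\in\mathcal P_{km}$ satisfying $\mathcal Qp=0$.*

*(iii) $\|D^kH\|_{L^2}\le c\|\mathcal QH\|_{L^2}$ for all smooth compactly supported $H$.*

*Proof.* Mollifications of $w$ are solutions on smaller balls, so for (i) and (ii) we may assume that $w$ is smooth. Divide $\Lambda(u)\Delta_{tu}w\ge0$ by $t^k$ and let $t\to0$. This gives $\Lambda(u)\partial_u^kw\ge0$ for almost every $u$, and (i) follows.

If $\mathcal Tw=0$ on a ball, then $\Lambda(u)\partial_u^kw$ vanishes there for almost every $u$. Hence
$$\partial_{u_1}^k\cdots\partial_{u_m}^kw\in\bigcap_{i=1}^m\ker\Lambda(u_i)$$
for almost every $(u_1,\dots,u_m)$. As long as the common kernel is nonzero, totality shows that a further direction lowers its dimension with positive probability. So the intersection is $\{0\}$ on a set of positive measure. The left side is a polynomial in $(u_1,\dots,u_m)$, homogeneous in each $u_i$, and therefore vanishes identically. Thus $D^{km}w=0$, which proves (ii).

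For $\xi\in\mathbb R^n$ and $a\in\mathbb C^m$, totality and compactness give
$$\int_S|\Lambda(u)a|^2|\langle\xi,u\rangle|^{2k}d\sigma(u)\ge c|a|^2|\xi|^{2k}.$$
Plancherel's theorem now yields (iii). □

Call a sequence of measurable mappings $w_i:\mathbb R^n\to\mathbb R^m$ *admissible* if
$$e_i(x,v):=\frac{|(\Lambda(v)\Delta_vw_i(x))_-|}{1+|\Delta_vw_i(x)|}\longrightarrow0$$
locally in measure on $\mathbb R^n\times\mathbb R^n$.

**Lemma 2.7.** *There are $\theta\in(0,\theta_0]$ and $c_0$, depending only on $\Lambda$ and $k$, with the following property. If $(w_i)$ is admissible and $|\{x\in B_2\mid|w_i(x)|>1\}|\le\theta$ for all $i$, then a subsequence converges in measure on $B_1$ to a solution $w$ with $|w|\le c_0$.*

*Proof.* By totality there is $\alpha\in(0,1]$ such that
$$\big|\{v\in B_{1/k}\mid|\Lambda(v)a|\ge\alpha|a|\}\big|\ge\alpha\qquad\forall a\in\mathbb R^m.$$
Take $\theta=\min\{\theta_0,\alpha/(7k)\}$. For $y\in B_1$, $v\in B_{1/k}$ and $j\in\{k-1,k\}$, put $x_j=y-(j-j_0)v$. Then $y$ is the $j$th node of $(x_j,v)$, and the other nodes lie in $B_2$. Note that $b_k=1$ and $b_{k-1}=-k$ have opposite signs.

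Let $Y_i$ be the set of $y\in B_1$ for which $\max_je_i(x_j,v)>\alpha/4$ on a set of $v\in B_{1/k}$ of measure at least $\alpha/3$. By admissibility, $|Y_i|\to0$. For each $y$, the set of $v$ for which $|w_i|>1$ at one of the other nodes has measure at most $2k\theta<\alpha/3$.

So, for $y\notin Y_i$ and $a=w_i(y)$, some $v$ avoids both exceptional sets and satisfies $|\Lambda(v)a|\ge\alpha|a|$. For this $v$ we have $|\Delta_vw_i(x_j)-b_ja|\le2^k$. Using both values of $j$, we obtain
$$|(\pm\Lambda(v)a)_-|\le\tfrac\alpha4|a|+2^{k+2}.$$
Adding these inequalities gives $|a|\le c_0:=2^{k+4}/\alpha$.

Redefine $w_i$ as zero on $Y_i$. The sequence is now bounded on $B_1$, and $(\Lambda(v)\Delta_vw_i(x))_-\to0$ in $L^1$ on the set of pairs with nodes in $B_1$. A subsequence converges weak* in $L^\infty(B_1)$, and its limit $w$ is a solution with $|w|\le c_0$.

It remains to prove strong convergence. Let $T\subseteq S$ be measurable, put $\Lambda_T=\int_T\Lambda\,d\sigma$, and let $\rho>0$ be small. For $y\in B_{1-k\rho}$, the mean over $v\in B_\rho$ of $1_T(v)\Lambda(v)\Delta_vw_i(x_k)$ equals $\Lambda_Tw_i(y)+J_\rho w_i(y)$, where
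$$J_\rho w(y)=\sum_{j<k}\frac{b_j}{|B_\rho|}\int_{B_\rho}1_T(v)\Lambda(v)\,w(y+(j-k)v)\,dv .$$
The negative part of this mean tends to zero in $L^1$. For fixed $\rho$, $J_\rho w_i\to J_\rho w$ pointwise and boundedly. As $\rho\to0$, $J_\rho w\to-\Lambda_Tw$ in $L^1_{\rm loc}(B_1)$, because $\sum_{j<k}b_j=-1$. Hence $(\Lambda_T(w_i-w))_-\to0$ in $L^1(B_1)$.

The integral of $\Lambda_T(w_i-w)$ also tends to zero, so $\Lambda_T(w_i-w)\to0$ in $L^1(B_1)$. By totality, finitely many of the matrices $\Lambda_T$ have trivial common kernel. Thus $w_i\to w$ in $L^1(B_1)$. □

## 3. Approximate differentiability

**Theorem 3.1** (One-sided condition of order $k$). *Let $h:\mathbb R^n\to\mathbb R^m$ be measurable and $k\ge1$. Let $E$ be the set of points $x$ for which there are a total multiplier field $\Lambda_x$ and a number $L_x$ such that*
$$\Lambda_x(v)\,\Delta_vh(x)\ge-L_x|v|^k\,\mathbf 1 \tag{4}$$
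*for all $v$ in a set of density one at $0$.*

*Then $E$ is covered, up to a null set, by countably many measurable sets on each of which $h$ agrees with a mapping in $C^{k-1,1}$. In particular, $h$ is approximately differentiable of order $k$ at almost every point of $E$.*

*Proof.* We may assume that $h$ is Borel. By Lemma 2.5, it suffices to show that $E\setminus\bigcup_MG_M$ is null. Suppose that it is not. We shall smooth $h$ at the scale where polynomial approximation first fails, show that the smoothed mapping has small derivatives of order $k$, and deduce that the approximation did not fail.

*Step 1. Freezing the multipliers.* Fix $N,L\in\mathbb N$. The total fields with $N$ rows and $\|\Lambda(u)\|\le1$ form a relatively open subset of a closed subset of $L^1$, hence a Polish space. The functions
$$(x,\Lambda)\mapsto\int_{B_1}\min\Big\{1,\Big(\frac{|(\Lambda(v)\Delta_{2^{-j}v}h(x))_-|}{|2^{-j}v|^k}-L\Big)_+\Big\}\,dv$$
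are Borel in $x$ and continuous in $\Lambda$. So the pairs at which they tend to zero as $j\to\infty$ form a Borel set. The set $E$ is the union, over $N$ and $L$, of the projections of these Borel sets. By the Jankov–von Neumann theorem [10], each projection is Lebesgue measurable and carries a measurable selection $x\mapsto\Lambda_x$.

The theorems of Lusin and Egorov now give $N$, $L$ and compact sets $F\subseteq F^*\subseteq E\setminus\bigcup_MG_M$, with $|F|>0$, having the following properties. On $F^*$, the mapping $h$ is bounded and $x\mapsto\Lambda_x\in L^1$ is continuous. As $s\to0$,
$$\sup_{x\in F^*}s^{-n}\big|\{v\in B_s\mid|(\Lambda_x(v)\Delta_vh(x))_-|>(L+1)|v|^k\}\big|\to0, \tag{5}$$
$$\sup_{x\in F}s^{-n}|B(x,s)\setminus F^*|\to0. \tag{6}$$

We may assume that $0\in F$ is a density point of $F$. Put $\Lambda=\Lambda_0$, take $\theta$ from Lemma 2.7, and set
$$h_i(x)=h(x/i)/i,\qquad F_i=iF\cap\operatorname{cl}B_6 .$$
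Below, $i$ is always large, and constants are independent of $i$.

For any $x_i\in F_i$, $s_i\in(0,1]$ and $p_i\in\mathcal P_k$, the sequence
$$w_i(z)=s_i^{-k}(h_i-p_i)(x_i+s_iz) \tag{7}$$
is admissible. Indeed, fix $R,\eta>0$. For $z\in B_R$, the points $\xi=(x_i+s_iz)/i$ tend to $0$ uniformly. By (6), they lie in $F^*$ except for a set of $z$ of measure $o(1)$. When $\xi\in F^*$, (5) and the continuity of $\xi\mapsto\Lambda_\xi$ give
$$|(\Lambda_\xi(v)\Delta_vw_i(z))_-|\le(L+1)R^ki^{-k-1},\qquad\|\Lambda_\xi(v)-\Lambda(v)\|\le\eta$$
for all $v\in B_R$ outside a set of measure $o(1)$, uniformly in $z$. For such pairs, $e_i(z,v)\le\eta+o(1)$.

*Step 2. The stopping scale.* Call $(x,s)\in F_i\times(0,1]$ *bad* if it is not $(1,\theta)$-good for $h_i$. Since $|h_i|\le c/i$ on $iF^*$, (6) and the choice $p=0$ show that the supremum of the bad radii tends to zero.

On the other hand, $F$ meets no $G_M$, so every point of $F_i$ is the centre of a bad pair. Choose $\tau_i\in(0,1/i)$ so small that
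$$F_i'=\{x\in F_i\cap B_1\mid(x,s)\text{ is bad for some }s>\tau_i\}$$
has outer measure at least $|B_1|/2$. Put $\kappa=20/\gamma$ and
$$d(y)=\max\Big\{\tau_i,\ \operatorname{dist}(y,F_i),\ \sup_{(x,s)\text{ bad}}(\kappa s-|y-x|)\Big\}.$$
This function is positive and 1-Lipschitz, and tends to zero uniformly on $B_5$ as $i\to\infty$. Let $r$ be given by Proposition 2.4(i). We suppress the dependence of $d$ and $r$ on $i$.

For $y\in B_5$, let $x$ be a nearest point of $F_i$ and let $s=2d(y)$. Then $d(x)\le s<\kappa s$, so $(x,s)$ is not bad. Also $B(y,r(y))\subseteq B(x,s)$ and $s\le2r(y)/\gamma$. Let $p_y$ be a polynomial witnessing that $(x,s)$ is good. Since (3) is an open condition, we can choose $x$ and $p_y$ as Borel functions of $y$.

Apply Lemma 2.7 to (7), with these choices, along arbitrary sequences $y_i\in B_5$. It follows that there are $c_1$ and $\delta_i\to0$ such that, for every $y\in B_5$,
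$$|h_i-p_y|\le c_1r(y)^k\ \text{ on }B(y,r(y)),\text{ outside a set of measure at most }\delta_ir(y)^n. \tag{8}$$

Let $y\in B_4$ and $y'\in B(y,r(y))$. Then $r(y)/2\le r(y')\le3r(y)/2$, and the two corresponding balls in (8) share a ball of radius $r(y)/4$. By (2), $|p_y-p_{y'}|\le c\,r(y)^k$ on $B(y,r(y))$. Choose a sufficiently large constant $c_2$, and define on $B_5$
$$\bar h_i(y)=\begin{cases}h_i(y)&\text{if }|h_i(y)-p_y(y)|\le c_2r(y)^k,\\ p_y(y)&\text{otherwise.}\end{cases}$$
For $y\in B_4$, we then have $|\bar h_i-p_y|\le c\,r(y)^k$ throughout $B(y,r(y))$, and $\bar h_i=h_i$ on this ball outside the exceptional set in (8). Put
$$w_{i,y}(z)=r(y)^{-k}(\bar h_i-p_y)(y+r(y)z),\qquad z\in B_1,\ y\in B_4 .$$
These mappings have the following compactness property.

(C) *They are uniformly bounded, and every sequence $w_{i,y_i}$ with $i\to\infty$ has a subsequence converging in $L^1(B_1)$ to a solution.*

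To see this, use Lemma 2.7 on the larger balls $B(x,s)$, and pass to a subsequence along which $(y-x)/s$ and $r(y)/s\in[\gamma/2,1/2]$ converge.

Finally, (6), (8) and (2) give $|p_y|\le c(i^{-1}+r(y)^k)$ on $B(y,r(y))$. Hence
$$\bar h_i\to0\quad\text{uniformly on }B_4. \tag{9}$$

*Step 3. From inequalities to equations.* Let $\varphi\ge0$ be smooth, positive exactly on $B_{3/4}$, and of integral one. Define
$$\varphi_y(x)=r(y)^{-n}\varphi(z)\,(1+\langle z,\nabla r(y)\rangle),\qquad z=\frac{x-y}{r(y)} .$$
For $|z|\le1$, the mapping $y\mapsto y+r(y)z$ is a diffeomorphism of $\mathbb R^n$ with Jacobian $1+\langle z,\nabla r(y)\rangle\ge1/2$. Integrating against a test function and changing variables, we find
$$\int\varphi_y(x)\,dy=1\quad\text{for all }x.$$

Take $\chi\in C_c^\infty(B_4)$, with $\chi\ge0$ and $\chi=1$ near $\operatorname{cl}B_3$. Put
$$\mu_i(y)=\langle\mathcal T\bar h_i,\chi\varphi_y\rangle .$$
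This function vanishes outside $B_4$. By (9),
$$\int\mu_i(y)\,dy=\langle\mathcal T\bar h_i,\chi\rangle\to0 .$$
Since $\mathcal T$ annihilates $\mathcal P_k$, rescaling gives
$$\mu_i(y)=\big\langle\mathcal Tw_{i,y},\ \chi(y+r(y)\,\cdot)\,\varphi\,(1+\langle\cdot,\nabla r(y)\rangle)\big\rangle .$$

Given $y_i\in B_4$, use (C) to pass to a subsequence with $y_i\to y$, $\nabla r(y_i)\to b$ and $w_{i,y_i}\to w$. By Lemma 2.6(i),
$$\mu_i(y_i)\to\chi(y)\,\langle\mathcal Tw,\varphi\,(1+\langle\cdot,b\rangle)\rangle\ge0. \tag{10}$$
Thus the negative part of $\mu_i$ tends to zero uniformly, and consequently
$$\|\mu_i\|_{L^1}\to0. \tag{11}$$
Formula (10) and Lemma 2.6(ii) also give the following.

(D) *If $y_i\in B_3$, $\mu_i(y_i)\to0$ and $w_{i,y_i}\to w$ in $L^1(B_1)$, then on $B_{3/4}$ the limit $w$ is a polynomial in $\mathcal P_{km}$ with $\mathcal Qw=0$.*

*Step 4. Korn's inequality.* Take $\psi\in C_c^\infty(B_{1/8})$ with integral one and vanishing moments of orders $1,\dots,km-1$. For $y\in B_4$ put
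$$H_i(y)=\int\bar h_i(y+r(y)z)\psi(z)\,dz .$$
By (9), $H_i\to0$ uniformly on $B_3$.

Fix $y\in B_3$. For $|z|\le1/2$, set $\hat r(z)=r(y+r(y)z)/r(y)$. This function takes values in $[3/4,5/4]$, and its derivatives are bounded independently of $i$ and $y$. We have
$$H_{i,y}(z):=r(y)^{-k}(H_i-p_y)(y+r(y)z)=\int w_{i,y}(\zeta)\,\hat r(z)^{-n}\psi\Big(\frac{\zeta-z}{\hat r(z)}\Big)d\zeta .$$
The integral operators on the right are uniformly bounded from $L^1(B_{3/4})$ to $C^k(\operatorname{cl}B_{1/2})$, and they reproduce $\mathcal P_{km}$. Moreover,
$$D^kH_{i,y}(z)=D^kH_i(y+r(y)z).$$
Therefore $|D^kH_i|\le c$ on $B_3$. In the situation of (D), we also get
$$H_{i,y_i}\to w\quad\text{in }C^k(\operatorname{cl}B_{1/2}). \tag{12}$$

By (C), (D) and (12), $\mathcal QH_i(y_i)\to0$ along any sequence of indices and points $y_i\in B_3$ for which $\mu_i(y_i)\to0$. Together with (11), this shows that $\mathcal QH_i\to0$ in measure on $B_3$, and hence in $L^2(B_3)$. By interpolation, the derivatives of $H_i$ of order less than $k$ tend to zero uniformly on $B_3$.

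Multiply $H_i$ by a fixed cutoff function, supported in $B_3$ and equal to one on $B_2$, and apply Lemma 2.6(iii). We obtain $D^kH_i\to0$ in $L^2(B_2)$. Thus
$$\Theta_i:=1_{B_2}\,(|\mu_i|+|D^kH_i|)\to0\quad\text{in }L^1 .$$

*Step 5. A bad pair is good.* Since $|F_i'|\ge|B_1|/2$, the Hardy–Littlewood maximal inequality gives points $x_i'\in F_i'$ with
$$\sup_{\rho>0}\rho^{-n}\int_{B(x_i',\rho)}\Theta_i\to0. \tag{13}$$
At $x_i'$, the maximum defining $d$ equals its third term. Choose a bad pair $(x_i,s_i)$ with $\kappa s_i-|x_i-x_i'|>d(x_i')/2$. Then $|x_i-x_i'|<\kappa s_i$, and
$$\kappa s_i\le d(x_i)\le d(x_i')+|x_i-x_i'|\le2\kappa s_i .$$
Hence $20s_i\le r(x_i)\le2\kappa s_i$. The balls $B(x_i',3\kappa s_i)$ lie in $B_2$, so by (13) there are $y_i\in B(x_i,s_i)$ with $\mu_i(y_i)\to0$. They satisfy $19s_i\le r(y_i)\le3\kappa s_i$ and
$$B(x_i,2s_i)\subseteq B(y_i,r(y_i)/2)\subseteq B(x_i',3\kappa s_i).$$

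Pass to a subsequence with $w_{i,y_i}\to w$. By (D), (12) and (13), $w$ agrees on $B_{1/2}$ with some $q\in\mathcal P_k$. Put
$$q_i(y)=p_{y_i}(y)+r(y_i)^k\,q\big((y-y_i)/r(y_i)\big).$$
Then $q_i\in\mathcal P_k$. By (8) and the convergence of $w_{i,y_i}$, the subset of $B(x_i,2s_i)$ where $|h_i-q_i|\ge s_i^k$ has measure $o(s_i^n)$. So $(x_i,s_i)$ is $(1,\theta)$-good for large $i$, a contradiction. □

Totality cannot be weakened. If $\Lambda(u)a=0$ almost everywhere, then $h=Wa$ satisfies (4) with this field for every scalar function $W$.

**Corollary 3.2.** *A measurable mapping $h:\mathbb R^n\to\mathbb R^n$ is approximately differentiable at almost every $x$ at which*
$$\operatorname*{ap\,lim\,inf}_{y\to x}\frac{\langle h(y)-h(x),y-x\rangle}{|y-x|^2}>-\infty .$$

*Proof.* Take $k=1$, $j_0=0$ and $\Lambda(u)=u^T$. □

The hypothesis holds wherever $h$ has an approximate symmetric gradient. This is the case almost everywhere for every generalized function of bounded deformation [5].

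**Corollary 3.3.** *Let $h:\mathbb R^n\to\mathbb R^m$ be measurable and $k\in\{1,2\}$. At almost every $x$, either $h$ is approximately differentiable of order $k$, or there is $a\ne0$ such that $U_A(a)\cup U_A(-a)$ is $\sigma$-null for every approximation $A$ of order $k$ of $h$ at $x$.*

*Proof.* Suppose that no such $a$ exists at $x$. For each $a\ne0$, a selection from (1), extended by zero, gives a row $\lambda$ satisfying (4), with $\langle\lambda(u),a\rangle\ne0$ on a set of positive measure. At most $m$ of these rows form a total field, and Theorem 3.1 applies. □

## 4. Differentiability of arbitrary mappings

In this section $k\in\{1,2\}$, and $h$ need not be measurable.

### 4.1. Approximations varying with the point

**Theorem 4.1** (Alternative for arbitrary mappings). *Let $h:\mathbb R^n\to\mathbb R^m$. At almost every $x$, exactly one of the following holds.*

*(a) $h$ is differentiable of order $k$ at $x$.*

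*(b) There is $a\ne0$ such that $U_A(a)$ is meagre in $S$ for every approximation $A$ of order $k$ of $h$ at $x$.*

*Proof.* The two cases exclude each other, because $U_A(a)=S$ when $A$ is a singleton and $a\neq0$.

Suppose that (b) fails at $x$. For each unit vector $a$, some approximation $A$ at $x$ has a set $U_A^l(a)$ with nonempty interior. Fix countable bases of open sets for $S$ and for the unit sphere of $\mathbb R^m$. By (1) and compactness, we find basic sets $V_1,\dots,V_N$ covering the latter sphere, nonempty basic sets $T_1,\dots,T_N\subseteq S$, an integer $L$, and Borel mappings $\lambda_{x,j}$ on $T_j$ with $|\lambda_{x,j}|\le1$, such that
$$\langle\lambda_{x,j}(u),a\rangle\le-\tfrac1L,\qquad\langle\lambda_{x,j}(u),\Delta_{tu}h(x)\rangle\ge-Lt^k \tag{14}$$
for $u\in T_j$, $a\in V_j$ and $0<t<1/L$. If $k=2$, then $h$ is also continuous at $x$.

There are only countably many choices of the $V_j$, the $T_j$ and $L$. Fix one. Let $E$ be the set of points $x$ at which such mappings $\lambda_{x,j}$ exist and, if $k=2$, $h$ is continuous. We prove (a) almost everywhere on $E$. The only property of the $T_j$ that we use is that they are Borel sets of positive measure.

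We need an observation. Let $x_0$ be a point of outer density of a set $E'$ and a density point of a measurable set $G$, and let $\varepsilon\in(0,1)$. Then, for all $y\ne x_0$ near $x_0$ and each $j$, there are $u\in T_j$ and $t$ with
$$0<t<\varepsilon|y-x_0|,\qquad y-tu\in E',\qquad y-2tu\in G. \tag{15}$$
Indeed, the points $y-tu$ satisfying the first and third conditions form a measurable set which fills at least a fixed fraction of $B(x_0,2|y-x_0|)$. This set must meet $E'$.

We first show that $h$ is continuous at almost every point of $E$. Only $k=1$ needs an argument. Given $\eta>0$, split $E$ into countably many sets $E'$ on which the oscillation of $h$ is at most $\eta$. Almost every $x_0\in E'$ is a point of outer density of $E'$. For $y$ near $x_0$ with $h(y)\neq h(x_0)$, choose $j$ so that $V_j$ contains the direction of $h(y)-h(x_0)$. Apply (15) with $G=\mathbb R^n$, and put $x=y-tu$. By (14),
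$$-Lt\le\langle\lambda_{x,j}(u),h(y)-h(x)\rangle\le-\tfrac1L|h(y)-h(x_0)|+\eta .$$
Hence $\limsup_{y\to x_0}|h(y)-h(x_0)|\le L\eta$. Letting $\eta\to0$ along a sequence proves the claim.

The set $\Gamma$ of continuity points of $h$ is Borel, and so is the mapping $1_\Gamma h$. At every $x\in E\cap\Gamma$ which is a density point of $\Gamma$, this mapping satisfies (4) for the total field with rows $1_{T_j}\lambda_{x,j}$. By Theorem 3.1, for almost every $x_0\in E$ there are a measurable set $G\subseteq\Gamma$ containing $x_0$ and a mapping $H\in C^{k-1,1}$ such that:

- $h=H$ on $G$, and $H$ is differentiable of order $k$ at $x_0$;
- $x_0$ is a density point of $G$ and a point of outer density of $E\cap G$.

Let $y$ be near $x_0$, and suppose that $w=h(y)-H(y)\ne0$. Choose $j$ with $w/|w|\in V_j$. Apply (15) with $E'=E\cap G$, and put $x=y-tu$. All nodes of $(x,tu)$ other than $y$ lie in $G$, so
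$$\Delta_{tu}h(x)=\Delta_{tu}H(x)+w.$$
Since $|\Delta_{tu}H(x)|\le ct^k$, (14) gives
$$|w|\le L(L+c)t^k\le L(L+c)\varepsilon^k|y-x_0|^k .$$
As $\varepsilon$ is arbitrary, $h(y)-H(y)=o(|y-x_0|^k)$. Thus (a) holds at $x_0$. □

For $k=1$, case (b) says that $\operatorname{cl}\operatorname{co}(Au)$ contains a line parallel to $a$ for a residual set of $u$. Bounded approximations exclude this, which recovers Stepanov's theorem. In the next example, each $Au$ is a whole half-space.

**Example 4.2.** Let $q$ be odd, and let $Y$ be the space of homogeneous polynomials of degree $q$ on $\mathbb R^n$. Suppose that $h:\mathbb R^n\to Y$ satisfies, for some $L\ge0$ and all $y$ near $x$,
$$\big(h(y)-h(x)\big)(y-x)\ge-L|y-x|^{q+1}. \tag{16}$$
Let $A$ consist of the linear mappings $P:\mathbb R^n\to Y$ with $(Pu)(u)\ge-L$ for all $u\in S$. We claim that
$$Au=\{W\in Y\mid W(u)\ge-L\}.$$
By rotation, take $u=e_1$. If $W(e_1)=\beta\ge-L$, write
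$$z_1\big(W(z)-\beta z_1^q\big)=-\sum_{i\ge2}z_iW_i(z),\qquad W_i\in Y.$$
Define $Pe_1=W$ and $Pe_i=W_i$ for $i\ge2$. Then $(Pz)(z)=\beta z_1^{q+1}$, so $P\in A$. This proves the claim.

Thus $A$ is an approximation at $x$, and $U_A(a)=\{u\in S\mid a(u)<0\}$ is open and nonempty for $a\ne0$. By Theorem 4.1, $h$ is Fréchet differentiable at almost every point where (16) holds. This remains true if $h(y)-h(x)$ in (16) is first transformed by an automorphism of $Y$ depending arbitrarily on $x$.

For $q=1$ we obtain a pointwise form of Mignot's theorem for single-valued mappings. For $q\ge3$ and $n\ge2$, we have $\dim Y>n$ and Minty's parametrization does not apply.

### 4.2. A prescribed convex approximation

For an orthogonal matrix $R$, let $A_R$ be obtained from $A$ by the change of variables $R$, so that $A_R[v]=A[Rv]$.

**Theorem 4.3** (Necessary and sufficient conditions). *Let $A$ be a nonempty convex set of linear ($k=1$) or bilinear ($k=2$) mappings on $\mathbb R^n$ with values in $\mathbb R^m$.*

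*(i) Every mapping is differentiable of order $k$ at almost every point where $A$ is an approximation of it if and only if $\sigma(U_A(a))>0$ for all $a\ne0$.*

*(ii) Assume that $0\in A$. Every mapping is differentiable of order $k$ at almost every point where some $A_R$, with $R$ depending on the point, is an approximation of it if and only if $U_A(a)$ is nonmeagre for all $a\ne0$.*

*Proof.* Sufficiency in (ii) follows from Theorem 4.1. For sufficiency in (i), use compactness to choose once and for all sets $V_j$ and sets $T_j=U_A^{l_j}(a_j)$ of positive measure. By (1), property (14) holds for some $L$ at each point where $A$ is an approximation. The rest of the proof of Theorem 4.1 applies unchanged.

For necessity, let $D$ be the set of dyadic points of $\mathbb R^n$. For $y\in D$, let $j(y)$ be the least $j\ge0$ with $2^jy\in\mathbb Z^n$. Define
$$\tau(y)=2^{-(k-1/2)j(y)}\ \text{ on }D,\qquad\tau=0\ \text{ elsewhere}.$$
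Every $x\notin D$ is within $\sqrt n\,2^{-j}$ of a point where $\tau\ge2^{-(k-1/2)j}$. Since $\tau=0$ almost everywhere, $\tau$ is not differentiable of order $k$ at $x$.

By the Borel–Cantelli lemma, almost every $x$ satisfies $\operatorname{dist}(x,2^{-j}\mathbb Z^n)\ge2^{-5j/4}$ for all large $j$. So, when $k=2$, the function $\tau$ has Fréchet derivative zero almost everywhere.

Suppose that $\sigma(U_A(a))=0$ for some $a\ne0$. Take $P\in A$, and put $h(y)=P[y]+\tau(y)a$. For almost every $x$, none of the countably many directions from $x$ to $D$ belongs to $U_A(a)$. By convexity,
$$P[v]+\tau(x+v)a\in\operatorname{cl}A[v]\qquad\forall v .$$
Hence $A$ is an approximation of $h$ at almost every point, while differentiability of order $k$ fails almost everywhere.

Finally, suppose that $0\in A$ and $U_A(a)$ is meagre for some $a\neq0$. Put $h=\tau a$. For $u\in S$, the mapping $R\mapsto Ru$ is continuous and open. By Baire's theorem, for each $x\notin D$ some $R$ sends all directions from $x$ to $D$ outside $U_A(a)$. Then $\tau(x+v)a\in\operatorname{cl}A_R[v]$ for all $v$, and we conclude as before. □

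The following example shows that the two conditions differ.

**Example 4.4.** Let $k=1$ and $n=m=2$. Let $T=-T\subseteq S$ be compact, nowhere dense and of positive measure, and put
$$A=\{P\mid\langle Pu,u\rangle\ge0\ \ \forall u\in T\}.$$
For $a\ne0$, the set $U_A(a)$ contains $\{u\in T\mid\langle a,u\rangle<0\}$, which has positive measure.

For $u\in S\setminus T$, the convex cone $A$ contains $(1-\varepsilon)I-uu^T$ for small $\varepsilon>0$. It also contains $I$ and all skew-symmetric matrices. Hence $Au=\mathbb R^2$, and $U_A(a)\subseteq T$ is meagre. So $A$ forces differentiability almost everywhere, but the family of its rotated copies does not.

## 5. Consequences for optimality conditions

Consider (P) with $x\in\mathbb R^n$ and finite-dimensional nonzero image spaces. Let $C$ and $K$ be closed convex cones, with positive polar cones $C^*$ and $K^*$. As in [11], $A_\infty$ is the set of limits of sequences $t_iP_i$ with $t_i\to0^+$ and $P_i\in A$. Write $\widehat A=\operatorname{cl}A\cup(A_\infty\setminus\{0\})$.

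The necessary condition of [11, Theorem 3.1] rejects a feasible point $x$ if there are first-order approximations $A_f$ and $A_g$, the latter bounded, and a direction $u$ such that
$$\langle y^*,Pu\rangle+\langle z^*,Qu\rangle<0 \tag{17}$$
for all $P\in\widehat A_f$, all $Q\in\operatorname{cl}A_g$ and all nonzero $(y^*,z^*)\in C^*\times K^*$ with $\langle z^*,g(x)\rangle=0$. In the unconstrained case, the sufficient condition of [11, Theorem 3.3] reads
$$Pu\notin-C\qquad\forall u\in S,\ \forall P\in\widehat A_f. \tag{18}$$

**Corollary 5.1.** *(i) Let $C$ be pointed, with nonempty interior. At almost every point where (17) holds, $f$ and $g$ are Fréchet differentiable, and (17) holds with $P=f'(x)$ and $Q=g'(x)$.*

*(ii) Consider the points where (18) holds for a convex approximation $A_f$ whose closure contains no affine subspace of dimension $n$. At almost every such point, $f$ is Fréchet differentiable and $f'(x)u\notin-C$ for all $u\in S$.*

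*Proof.* (i) Taking $z^*=0$ gives $Pu\in-\operatorname{int}C$ for all $P\in\widehat A_f$. Then $A_fu'\subseteq-C$ for all $u'$ near $u$. Otherwise, a limit of violating matrices, normalized if they are unbounded, would be some $P\in\widehat A_f$ with $Pu\notin-\operatorname{int}C$.

Since $C$ is pointed, case (b) of Theorem 4.1 is impossible for $f$. It is impossible for $g$ because $A_g$ is bounded. So both mappings are differentiable at almost every point in question.

At such a point, $f'(x)u=\lim P_iu$ for some $P_i\in A_f$. The $P_i$ are bounded, since otherwise some $P\in(A_f)_\infty\setminus\{0\}$ would satisfy $Pu=0$. Thus $f'(x)u\in(\operatorname{cl}A_f)u$. Likewise $g'(x)u\in(\operatorname{cl}A_g)u$, and (17) follows for the derivatives.

(ii) Write $A=\operatorname{cl}A_f$. By (18) and compactness, $\|P\|\le c|Pu|$ for all $P\in A_\infty$ and $u\in S$. By [14, Theorem 9.1], $Au$ is therefore closed, with recession cone $A_\infty u$.

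Suppose that case (b) holds with a vector $a$. For a dense set of $u$, there are $P,P'\in A_\infty$ with $Pu=a=-P'u$. Then $(P+P')u=0$, so $P'=-P$, and $P$ belongs to the lineality space $V$ of $A$.

By the bound above, for every $u\in S$ there is a unique $P_u\in V$ with $P_uu=a$, and it depends continuously on $u$. The mapping $u\mapsto P_u$ is odd and nowhere zero, so the Borsuk–Ulam theorem gives $\dim V\ge n$. This contradicts the hypothesis. By Theorem 4.1, $f$ is differentiable at almost every point considered. There $f'(x)u\in Au$, and (18) applies. □

Part (i) needs only multipliers which are constant near one direction, whereas in (ii) they may vary with both the direction and the point. Under the stated assumptions, the points which these tests decide and the classical tests do not form a null set. That set may still contain the solutions of a given problem, and the results above make no assertion about its individual points.
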